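# Modularity under Every Activity Norm: A Transition at the Fourth Power, and Exact Conditions for Multidimensional Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does the cost of firing decide whether neurons specialise? For nonnegative linear autoencoders, necessary and sufficient conditions for modularity are known when activity is charged quadratically and each source is a scalar. We derive conditions for every activity cost $\langle\|z\|_p^p\rangle$ with $1\le p<\infty$. For $p>2$ we determine, up to cases of equality, which datasets modularise in all sufficiently wide networks. The answer changes at $p=4$. Below this exponent the quadratic criterion has a direct analogue, above it the criterion gains free cross terms, and at $p=4$ there is a threshold in the weight penalty. For every $p>2$, even statistically independent sources can mix. For $p<2$ we give a population-level criterion, and show that at $p=1$ no single-neuron test of the known form is exact. For the quadratic cost we also obtain exact conditions for sources of any dimension under any linear mixing. Finally, we prove the conjecture that two non-harmonic frequencies modularise in linear recurrent networks.

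## 1 Introduction

A neuron may follow one variable or a combination of several. One explanation of this choice uses two constraints: firing rates are nonnegative, and activity and synapses cost energy. Whittington et al. (2023) showed that these constraints assign independent sources to separate neurons. Dorrell et al. (2025, Theorem 2.1) replaced independence by a necessary and sufficient condition on the spread of the data. Dorrell, Latham and Whittington (2026) extended it to linearly mixed sources.

Both characterisations assume a quadratic activity cost and scalar sources. Dorrell et al. (2025) leave open the problem of finding necessary conditions for other norms and for multidimensional sources. We address both problems.

* **Other norms (Section 2).** We give matching necessary and sufficient conditions at large width for every $p>2$, and find a transition at $p=4$. We also treat $1\le p<2$. Range independence turns out to guarantee modularity precisely when $p\le2$.
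* **Multidimensional sources (Section 3).** For $p=2$ we give an exact condition for sources of arbitrary dimensions. It reduces to the two earlier criteria when the sources are scalars.
* **Recurrent networks (Section 4).** We give an exact condition for any number of frequencies, and use it to settle the two-frequency conjecture of Dorrell et al. (2025, Appendix D).

Appendix A discusses related work. The proofs are in Appendices B–D.

## 2 Modularisation under General Activity Norms

### 2.1 Preliminaries

Let $s\in\mathbb R^d$ be a bounded random vector with mean zero and invertible covariance $\Sigma$, for example a centred finite dataset. Its coordinates are partitioned into $k\ge2$ sources. In this section each source is one coordinate. The network receives $x=As$, where $A$ has full column rank, and we write $G=A^\top A$. With $d_z$ neurons and $\lambda>0$, it minimises

$$\langle\|z\|_p^p\rangle+\lambda\big(\|W_{\rm in}\|_F^2+\|W_{\rm out}\|_F^2\big)\quad\text{s.t.}\quad z=W_{\rm in}x+b_{\rm in}\ge0,\quad x=W_{\rm out}z+b_{\rm out}.$$

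The main theorem of Dorrell et al. (2025) concerns $p=2$ and $A=I$.

We call $W=W_{\rm in}A$ the *code* and its rows $w_n$ the *neurons*, and put $Q=W^\top W$. A vector is *pure* if it is supported on at most one source, and *mixed* otherwise. A code is *modular* if all its neurons are pure.

The best bias for a neuron $w$, and the resulting size of its response, are

$$h(w)=-\min_s w^\top s,\qquad E(w)=\big\langle(w^\top s+h(w))^p\big\rangle^{1/p},$$

where the minimum is over the support. The function $E$ is positively homogeneous and positive away from $0$. It is convex, because $w^\top s+h(w)$ is nonnegative and convex in $w$.

Reconstruction forces $Q\succ0$. The weights of least norm are $W_{\rm in}=WA^+$ and $W_{\rm out}=AW^+$, so the problem is to minimise

$$L(W)=\sum_nE(w_n)^p+\lambda\operatorname{tr}(G^{-1}Q)+\lambda\operatorname{tr}(GQ^{-1}).\tag{1}$$

Sublevel sets are compact, so optimal codes exist whenever $d_z\ge d$.

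For scalar sources, define

$$\kappa_j=\min\{E(e_j),E(-e_j)\},\qquad H=\operatorname{diag}(\kappa_j^2),\qquad g(w)=E(w)^2-w^\top Hw.$$

We have $g\ge0$ on pure vectors. When $p=2$, the inequality of Dorrell et al. (2025) is $g(w)>0$ for mixed $w$.

### 2.2 Intuition for the Transition at $p=4$

The following heuristic motivates our main theorem. For $p>2$ it pays to spread activity over all neurons, so each has weights of order $d_z^{-1/2}$. Turn one neuron of a modular code towards a direction with $g(w)<0$. This saves activity of order $d_z^{-p/2}$. It also creates off-diagonal entries of order $d_z^{-1}$ in $Q$, at a weight cost of order $\lambda d_z^{-2}$.

For $p<4$ the saving wins, so one favourable direction destroys modularity. For $p>4$ the weight cost wins. Mixing then needs either several neurons whose off-diagonal contributions cancel, or a small tilt that saves activity to first order. At $p=4$ the two effects have the same order, and $\lambda$ decides.

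### 2.3 Precise Conditions for $p>2$

We need two further quantities. Let $Z$ be the set of pure vectors with $E=1$ and $g=0$. It has one or two points on each axis. The *tilt cost* is the least directional derivative of $E$ away from these points:

$$\tau=\min\{E'(\zeta;u):\ \zeta\in Z,\ u\perp\zeta,\ |u|=1\}.$$

Write $\operatorname{off}(X)$ for the matrix $X$ with its diagonal set to zero. For $p=4$, let $\lambda_*$ be the least $\theta\ge0$ such that every finite family of vectors $v_i$ satisfies

$$\sum_i\big(E(v_i)^4-2v_i^\top Hv_i+1\big)+\theta\,\Big\|\operatorname{off}\sum_iv_iv_i^\top\Big\|_F^2\ge0,\tag{2}$$

with $\lambda_*=\infty$ if there is no such $\theta$. Neither $\tau$ nor $\lambda_*$ depends on $\lambda$ or $d_z$.

**Theorem 2.1 (Main result).** *Let the sources be scalars, $A=I$, $p>2$ and $\lambda>0$. Consider the following conditions.*

1. *$\tau\ge0$.*
2. *If $p<4$: $g(w)\ge0$ for all mixed $w$. If $p\ge4$: there is a symmetric matrix $\Gamma$ with zero diagonal such that $g(w)\ge w^\top\Gamma w$ for all mixed $w$.*
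3. *If $p=4$: $\lambda\ge\lambda_*$.*

*If any condition fails, then for all sufficiently large $d_z$ no optimal code is modular. If all hold with strict inequalities, then for all sufficiently large $d_z$ every optimal code is modular.*

The conclusion is exact modularity at each large finite width. Condition 2 asks for a quadratic form below $E^2$ that touches it on every source axis. For $p<4$ this form must be diagonal, while for $p\ge4$ its cross terms are free.

Taking $A=I$ loses nothing here. A diagonal $G$ can be absorbed by rescaling the sources. If $G$ is not diagonal, wide optima are never modular: replicating and rescaling neurons sends the activity cost to zero, so the optimal $Q$ tends to $G$.

### 2.4 Conditions for $p\le2$

For $p<2$, a weak extra neuron costs more activity than it saves in weights. The criterion therefore compares whole populations.

**Theorem 2.2.** *Let the sources be scalars, $1\le p\le2$ and $d_z\ge d$. A modular optimum exists for every $\lambda>0$ and every invertible diagonal $A$ if and only if*

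$$\sum_nE(w_n)^p\ \ge\ \sum_j\kappa_j^p\,\big((Q^{-1})_{jj}\big)^{-p/2}\quad\text{for every }W\in\mathbb R^{d_z\times d}\text{ of rank }d.\tag{3}$$

*This holds whenever $g\ge0$. If $g>0$ on mixed vectors, every optimal code is modular, for all such $\lambda$ and $A$.*

For $p=1$ we have $E=h$. The condition $g\ge0$ then says that the convex hull of the data contains the axis-aligned ellipsoid with semi-axes $\kappa_j$. No other choice of ellipsoid, built from the same statistics as in the quadratic theory, gives an exact test.

**Proposition 2.3.** *Fix $p=1$, $A=I$, $\lambda>0$ and $d_z\ge2$. There are three datasets of two sources, with equal covariances and source ranges, whose bias functions satisfy $h_0=\min(h_+,h_-)$. Every optimum is modular for $h_+$ and for $h_-$, but none is for $h_0$.*

Any test "$h(w)\ge\varphi(w)$ for all mixed $w$", with $\varphi$ determined by the covariance, the ranges, $\lambda$ and $d_z$, must therefore misclassify one of these datasets. The same holds with a strict inequality.

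### 2.5 When Do Range Independent Variables Modularise?

Call scalar sources *range independent* if the support contains every corner of its bounding box.

**Corollary 2.4.** *Let $A=I$.*

* *(a) For $1\le p\le2$ and $d_z\ge d$, every optimal code for range independent sources is modular.*
* *(b) For every $p>2$ there are two independent binary sources with no modular optimum at any sufficiently large width.*
* *(c) Take two independent Bernoulli$(1/10)$ sources and sufficiently large width. The optima are modular for $p\le2$, non-modular for $3\le p<4$, and modular again for every $p>4$. At $p=4$ we have $0<\lambda_*<\infty$, and the optima are non-modular for $\lambda<\lambda_*$ and modular for $\lambda>\lambda_*$.*

Dorrell et al. (2025, Appendix B.4) argue that range independence suffices for every $p>1$, and leave open the possibility of ties at $p=1$. Part (a) excludes these ties. Part (b) shows that the conclusion fails at fixed width for $p>2$. Their argument splits a mixed neuron into several pure ones, which needs spare neurons. For $p>2$ an optimal code has none.

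## 3 Modularisation of Multidimensional Sources

Now let $p=2$, let source $j$ have dimension $d_j$, and let $A$ be arbitrary. Subscripts $jj$ denote diagonal blocks, and $w_{(j)}$ is the component of $w$ on source $j$. Put $T=\sum_jd_j(d_j+1)/2$.

For each source, consider finite families $v_n\in\mathbb R^{d_j}$, with $Q=\sum_nv_nv_n^\top$, and the loss

$$\sum_nE(v_n)^2+\lambda\operatorname{tr}\big((G^{-1})_{jj}Q\big)+\lambda\operatorname{tr}(G_{jj}Q^{-1}).\tag{4}$$

This depends on the data only through the marginal law of source $j$. By Lemma C.1, all minimisers have the same matrix $Q$, which we call $D_j$. Define

$$D=\bigoplus_jD_j,\qquad H=\lambda(D^{-1}GD^{-1}-G^{-1}),\qquad F=H-\Sigma.$$

For scalar sources and diagonal $G$, this $H$ agrees with that of Section 2.

**Theorem 3.1.** *Let $d_z>T$. A modular optimum exists if and only if*

$$h(w)^2\ge w^\top Fw\quad\text{for all }w\in\mathbb R^d.\tag{5}$$

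*In that case, the optimal codes are exactly those with $Q=D$ whose neurons all give equality in (5). In particular, all optima are modular if (5) is strict for mixed $w$.*

When $F\succeq0$, condition (5) says that the convex hull of the data contains the image of the unit ball under $F^{1/2}$. For scalar sources $T=d$, and $F$ is the matrix of Dorrell, Latham and Whittington (2026). With $A=I$ it is that of Dorrell et al. (2025).

If we ask for modularity in every coordinate system within the sources, there is no need to solve (4).

**Theorem 3.2.** *Let $d_z>T$. A modular optimum exists for every $\lambda>0$ and every block-diagonal $G\succ0$ if and only if, for all $w$,*

$$h(w)^2+\sum_{j\ne j'}w_{(j)}^\top\Sigma\,w_{(j')}\ \ge\ \sum_j\min\{h(w_{(j)}),h(-w_{(j)})\}^2.\tag{6}$$

Thus the scalar criterion must hold for every choice of one linear projection from each source. Symmetry also makes the criterion explicit.

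**Corollary 3.3.** *Let $G=I$ and $d_z>T$. Suppose that the marginal law of each source is invariant under an irreducible group of orthogonal maps. Let $\mu_j$ be the minimum of $E^2$ over unit vectors on source $j$. For any $\lambda>0$, a modular optimum exists if and only if $E(w)^2\ge\sum_j\mu_j|w_{(j)}|^2$ for all $w$.*

This covers uniform angles on a circle and uniform one-hot variables, with arbitrary dependence between sources.

## 4 Modularisation in Linear Recurrent Networks

We use the model of Dorrell et al. (2025, Appendix D). Fix frequencies $\omega_1,\dots,\omega_k>0$ and a time step $\Delta$ such that the $2k$ numbers $e^{\pm i\omega_j\Delta}$ are distinct. The activity $z(t)\in\mathbb R^{d_z}$ is a constant plus finitely many sinusoids. For all real $t$ it satisfies

$$z(t)\ge0,\qquad z(t+\Delta)=W_{\rm rec}z(t)+b,\qquad W_{\rm out}z(t)+b_{\rm out}=(\cos\omega_jt)_{j\le k}.$$

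The loss is $\langle|z|^2\rangle_t+\lambda_W\|W_{\rm rec}\|_F^2+\lambda_R\|W_{\rm out}\|_F^2$, and as in that work $\lambda_W$ is large. A network is modular if each neuron carries at most one frequency.

**Theorem 4.1.** *Fix $d_z>2k$ and $\lambda_R>0$. For all sufficiently large $\lambda_W$, a modular optimum exists if and only if*

$$\sup_t\sum_ja_j\cos(\omega_jt+\phi_j)\ge\Big(\sum_ja_j^2\Big)^{1/2}\quad\text{for all }a,\phi\in\mathbb R^k.\tag{7}$$

*Every optimum is modular if (7) is strict whenever at least two amplitudes are nonzero.*

**Corollary 4.2.** *In this setting, let $k=2$. If one frequency is an integer multiple of the other, no optimum is modular. Otherwise every optimum is modular.*

Dorrell et al. (2025) conjectured the rational non-harmonic case, and gave an argument for zero relative phase. The corollary does not extend pairwise. The frequencies $2,3,5$ contain no harmonic pair, yet they violate (7):

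$$\cos2t+\tfrac14(\cos3t-\cos5t)=1-2\sin^2t\,(1-\cos t\cos2t)\le1.$$

## 5 Discussion

A rectangular support guarantees modularity when the activity cost grows at most quadratically. With steeper costs, neurons benefit from sharing the load of a sparse source, and independent sources can mix. This dependence on the exponent is not monotone, as Corollary 2.4(c) shows.

**Limitations and future work.** Theorem 2.1 leaves the cases of equality undecided and gives no explicit width threshold. Criterion (3) concerns all $\lambda$ and all source scales at once, and is harder to check than $g\ge0$. Our multidimensional results assume $p=2$. All results concern affine networks with perfect reconstruction.

## A Related Works

**Efficient coding.** The closest results are Theorem 2.1 of Dorrell et al. (2025) and Theorem 1 of Dorrell, Latham and Whittington (2026). The latter paper, following Sengupta et al. (2018), uses convexity in the representational similarity matrix. For $p\ne2$, our activity cost is not a function of that matrix. Ellipsoids with free cross terms appear in their Theorem 2, as a sufficient condition for uniqueness of tuning curves. In Theorem 2.1 such cross terms arise as a necessary condition for optimality.

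**Matrix factorisation.** Ellipsoid containment is a standard identifiability condition (Tatli and Erdogan, 2021). Lemma C.1 is an instance of the known certificate that tests optimality by adding one column (Bach et al., 2008; Haeffele and Vidal, 2015). The condition $\tau\ge0$ is a first-order condition like those of Gribonval and Schnass (2010) and Dorrell (2026).

**Other tools.** The rounding in Appendix B.1 is in the spirit of the Shapley–Folkman lemma (Starr, 1969). Integer combinations of phases, used for Corollary 4.2, are standard in the study of trigonometric polynomials (see Neuwirth, 2007).

## B Theory for General Activity Norms

We repeatedly use one identity. For $B,D,Q\succ0$ and $M=D^{-1}BD^{-1}$,

$$\operatorname{tr}(MQ)+\operatorname{tr}(BQ^{-1})=2\operatorname{tr}(BD^{-1})+\|Q^{-1/2}(Q-D)M^{1/2}\|_F^2.\tag{8}$$

To verify it, multiply $(Q-D)Q^{-1}(Q-D)=Q-2D+DQ^{-1}D$ by $M$ and take traces.

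### B.1 Proof of Theorem 2.1

We first rewrite the loss and construct comparison codes, which give necessity. For sufficiency, we show that every optimal neuron is nearly pure, and then that it is exactly pure. Write $N=d_z$ and $r=p/2>1$. Asymptotics refer to $N\to\infty$.

**Step 1: Rewriting the loss.** Let $\psi(t)=t^r-rt+r-1$. On $[0,\infty)$ this is nonnegative and vanishes only at $t=1$, where it has a double zero. Define

$$f(v)=E(v)^p-r\,v^\top Hv+r-1=\psi(E(v)^2)+r\,g(v).$$

For $m>0$, let $D=(I+r\lambda^{-1}m^{1-r}H)^{-1/2}$, a diagonal matrix. The function $m\mapsto m\operatorname{tr}(HD)$ increases continuously from $0$ to $\infty$. Choose $m$ so that

$$m\operatorname{tr}(HD)=N.\tag{9}$$

Then $D\to I$ and $m\sim N/\operatorname{tr}H$.

Put $v_n=\sqrt m\,w_n$ and $X=m(Q-D)=\sum_nv_nv_n^\top-mD$. Substitution in (1) gives

$$m^rL=\sum_nf(v_n)-N(r-1)+\lambda m^r\big[\operatorname{tr}(D^{-2}Q)+\operatorname{tr}Q^{-1}\big].$$

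By (8) with $B=I$, minimising $L$ is equivalent to minimising

$$J=\sum_nf(v_n)+\lambda m^{(p-4)/2}\,\|Q^{-1/2}XD^{-1}\|_F^2.\tag{10}$$

Every modular code has $J\ge0$, since $f\ge0$ on pure vectors.

**Step 2: Comparison codes.** Fix vectors $v_1,\dots,v_\ell$ and let $Y=\operatorname{off}\sum_iv_iv_i^\top$. Put

$$a_j=\kappa_j^2\Big(mD_{jj}-\sum_iv_{ij}^2\Big).$$

Each $a_j$ has order $N$, and $\sum_ja_j=N+O(1)$ by (9). Choose integers $n_j=a_j+O(1)$ with sum $N-\ell$. For each $j$, add $n_j$ copies of $\sqrt{a_j/n_j}\,\zeta_j$, where $\zeta_j\in Z$ lies on axis $j$.

The resulting code has $N$ neurons and $X=Y$, so $Q\to I$. Each added vector has $f=\psi(a_j/n_j)=O(N^{-2})$. Hence

$$J=\sum_{i\le\ell}f(v_i)+(1+o(1))\,\lambda m^{(p-4)/2}\|Y\|_F^2+O(N^{-1}).\tag{11}$$

The empty family gives $J=O(N^{-1})$, activity cost $O(N^{1-r})$, and $L\to2\lambda d$. Optimal codes therefore have $\operatorname{tr}(Q+Q^{-1})\to2d$, and satisfy, uniformly,

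$$J\le O(N^{-1}),\qquad Q\to I.\tag{12}$$

**Step 3: Necessity.** Suppose that a modular optimum exists at infinitely many widths.

For condition 1, take such an optimum and any $\zeta\in Z$. Some nonzero neuron lies on the axis of $\zeta$. Changing its sign if needed makes it $\alpha\zeta$ with $\alpha>0$, without increasing the loss. Now replace it by $\alpha(\zeta+tu)$, where $u\perp\zeta$ and $t>0$. The first-order change in $Q$ is off-diagonal, while the gradient $\lambda(I-Q^{-2})$ of the weight cost is diagonal. So $L$ changes by $tp\alpha^pE'(\zeta;u)+o(t)$, and $\tau\ge0$.

Next, the right side of (11) is nonnegative along these widths. If $p<4$, a single vector gives $f\ge0$. Normalising to $E(v)=1$ then gives $g\ge0$. If $p=4$, we obtain (2) with $\theta=\lambda$, which is condition 3. For every $p$ we obtain

$$\sum_if(v_i)\ge0\quad\text{whenever}\quad\operatorname{off}\sum_iv_iv_i^\top=0.\tag{13}$$

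It remains to construct $\Gamma$. Let $w_i$ be finitely many nonzero vectors with $\operatorname{off}\sum_iw_iw_i^\top=0$. For large $K$, apply (13) to $n_i=\lceil KE(w_i)^2\rceil$ copies of each $\sqrt{K/n_i}\,w_i$. This gives $rK\sum_ig(w_i)+O(K^{-1})\ge0$, so $\sum_ig(w_i)\ge0$.

On symmetric matrices with zero diagonal, define

$$\varphi(Y)=\inf\Big\{\sum_ig(w_i):\ \operatorname{off}\sum_iw_iw_i^\top=Y\Big\}.$$

Every $Y$ has such a representation, using multiples of $e_j\pm e_{j'}$. Appending a fixed representation of $-Y$ shows that $\varphi(Y)>-\infty$, by the previous paragraph. Scaling and concatenating families shows that $\varphi$ is sublinear. By Hahn–Banach it has a linear minorant $\operatorname{tr}(\Gamma Y)$, with $\Gamma$ symmetric and zero on the diagonal. Thus $w^\top\Gamma w\le\varphi(\operatorname{off}ww^\top)\le g(w)$.

**Step 4: Optimal neurons are nearly pure.** Assume that the conditions hold strictly, and set $\Gamma=0$ if $p<4$. The function

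$$\tilde f(v)=f(v)-r\,v^\top\Gamma v=\psi(E(v)^2)+r\big(g(v)-v^\top\Gamma v\big)$$

is continuous and nonnegative, tends to infinity with $|v|$, and has zero set exactly $Z$.

Take an optimal code and let $Y=\operatorname{off}X$. Then

$$\sum_nf(v_n)=\sum_n\tilde f(v_n)+r\operatorname{tr}(\Gamma Y).\tag{14}$$

By (12), the last term of (10) is at least $(1-o(1))\lambda m^{(p-4)/2}\|Y\|_F^2$. We claim that $\sum_n\tilde f(v_n)\to0$.

* For $p<4$, this sum is at most $J$, and (12) applies.
* For $p>4$, completing the square in $Y$ gives $J\ge\sum_n\tilde f(v_n)-O(m^{-(p-4)/2})$, and (12) applies again.
* For $p=4$, fix $\lambda'\in(\lambda_*,\lambda)$. By (2), $\sum_nf(v_n)\ge-\lambda_*\|Y\|_F^2$. Average this bound and (14) with weights $1-t$ and $t$, where $0<t<1$. For large $N$,
$$J\ge t\sum_n\tilde f(v_n)+rt\operatorname{tr}(\Gamma Y)+(\lambda'-\lambda_*)\|Y\|_F^2\ge t\sum_n\tilde f(v_n)-O(t^2).$$
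Take $t=N^{-1/2}$ and use (12).

This proves the claim. It follows that $\max_n\operatorname{dist}(v_n,Z)\to0$, uniformly over optimal codes.

**Step 5: Optimal neurons are exactly pure.** Write $v_n=\alpha_n\zeta_n+u_n$, with $\zeta_n\in Z$ and $u_n\perp\zeta_n$, where $\alpha_n\to1$ and $u_n\to0$ uniformly. Convexity and homogeneity give $E(v_n)\ge\alpha_n+\tau|u_n|$. Hence, for large $N$,

$$\sum_nE(v_n)^p\ge\sum_n\alpha_n^p+\tau\sum_n|u_n|.\tag{15}$$

Let $I_j$ index the neurons with $\zeta_n$ on axis $j$. Then

$$mQ_{jj}=\kappa_j^{-2}\sum_{n\in I_j}\alpha_n^2+\sum_nu_{nj}^2.$$

The left side has order $N$ and the last sum is $o(N)$. We may therefore define

$$\beta_j^2=1+\frac{\kappa_j^2\sum_nu_{nj}^2}{\sum_{n\in I_j}\alpha_n^2}=1+o(1).$$

Replace $v_n$ by $\beta_j\alpha_n\zeta_n$ for $n\in I_j$. The new code is modular and has the same diagonal entries $Q_{jj}$. Its weight cost is no larger, because $(Q^{-1})_{jj}\ge1/Q_{jj}$. Its activity cost, multiplied by $m^r$, is

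$$\sum_j\beta_j^p\sum_{n\in I_j}\alpha_n^p=\sum_n\alpha_n^p+O\Big(\sum_n|u_n|^2\Big).$$

Since $\tau>0$ and $\max_n|u_n|\to0$, for large $N$ this is strictly below the right side of (15) unless every $u_n$ vanishes. The optimal code is therefore modular. ∎

### B.2 Proof of Theorem 2.2

Given $W$, put $a_j=((Q^{-1})_{jj})^{-1/2}$, and let $W'$ be the modular code with neurons $\pm a_je_j$, each in its cheaper orientation. For diagonal $G$, the two codes have equal output weight costs. The input weight cost of $W'$ is no larger, since $a_j^2\le Q_{jj}$. Its activity cost is the right side of (3). So (3) is sufficient.

Conversely, suppose that $W$ violates (3). Put $\beta_j=\frac p2\kappa_j^pa_j^{p+2}$, so that $t\mapsto\kappa_j^pt^p+\beta_j/t^2$ is minimised at $a_j$, and take $G_{jj}=\beta_j/\lambda$. Since $p\le2$, a modular code whose $j$th column has norm $t$ spends activity at least $\kappa_j^pt^p$ on source $j$. Every modular code thus has loss at least $\sum_j(\kappa_j^pa_j^p+\beta_j/a_j^2)$. But

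$$L(W)=\sum_nE(w_n)^p+\sum_j\beta_j/a_j^2+\lambda^2\sum_jQ_{jj}/\beta_j,$$

which is smaller for small $\lambda$. So (3) is necessary.

Now suppose that $g(w_n)\ge0$ for every neuron of $W$. Let $U=WH^{1/2}$ and $S=U^\top U$. Then

$$\sum_nE(w_n)^p\ge\sum_n\big((UU^\top)_{nn}\big)^{p/2}\ge\operatorname{tr}\big[(UU^\top)^{p/2}\big]=\operatorname{tr}S^{p/2}\ge\sum_j\big((S^{-1})_{jj}\big)^{-p/2}.\tag{16}$$

The second inequality is Jensen's inequality for the concave function $t^{p/2}$, applied to the spectral decomposition of $UU^\top$. The last is Jensen's inequality for the convex function $t^{-p/2}$, applied to $S^{-1}$. The final sum equals the right side of (3).

If some $g(w_n)>0$, the first inequality is strict and $W'$ beats $W$. This proves the remaining statements. ∎

For later use, note that when $p<2$ the second inequality in (16) is strict unless $UU^\top$ is diagonal.

### B.3 Proof of Proposition 2.3

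For $1<b\le\sqrt2$, let

$$P_\pm=\{y\in[-1,1]^2:|y_1\pm y_2|\le b\},\qquad P_0=P_+\cap P_-.$$

Each polygon is the convex hull of a centrally symmetric finite dataset with covariance $I/16$. To construct it, spread a small rational mass equally over the vertices. Put the remaining mass equally on two antipodal pairs in the disc of radius $1/2$, chosen to correct the covariance. In all three datasets the source ranges are $[-1,1]$ and $H=I$.

If $w_1w_2\ge0$, then $h_+(w)$ is attained at one of $\pm(1,b-1)$, $\pm(b-1,1)$. These points lie in $P_0$, so $h_0(w)=h_+(w)$. Reflection handles $w_1w_2\le0$. Since $h_0\le h_\pm$, we get $h_0=\min(h_+,h_-)$.

For $P_0$, a best modular code consists of two neurons $ae_1,ae_2$ with equal gain. Rotating both by $45^\circ$ preserves $Q$ and multiplies the activity by $b/\sqrt2$. So no optimum is modular when $b<\sqrt2$.

For $P_+$, first take $b=\sqrt2$. Then $g\ge0$, with equality only on the axes and the line through $(1,1)$. By the equality conditions in (16), an optimal code has exactly two nonzero neurons, which are orthogonal zeros of $g$. They must lie on the axes.

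As $b\uparrow\sqrt2$, optimal codes stay in a compact set of full-rank matrices and accumulate only at optima for $b=\sqrt2$. So for $b$ close to $\sqrt2$, every optimum has two neurons near different axes and bounded away from zero, and all its other neurons are near zero. Deleting the latter saves activity at least $\frac12\sum|w_n|$ and changes the weight cost by $O(\sum|w_n|^2)$. They must therefore vanish.

For each remaining neuron, $w/|w|$ lies in $P_+$, and lies in its interior unless $w$ is on an axis. Thus $g(w)\ge0$, strictly if $w$ is mixed. By (16) the optimum is modular. Reflection gives the same conclusion for $P_-$. ∎

### B.4 Proof of Corollary 2.4

**(a)** Range independence gives $h(w)=\sum_jh(w_je_j)$, so each response is a sum of nonnegative pure responses. Hence

$$E(w)^p\ge\sum_j\kappa_j^p|w_j|^p\ge(w^\top Hw)^{p/2}.$$

For mixed $w$, the first inequality is strict if $p>1$ and the second is strict if $p<2$. Apply Theorem 2.2.

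**(b)** Take independent Bernoulli$(1/2)$ and Bernoulli$(\delta)$ sources, and let $w_\pm=(\pm1/\kappa_1,1/\kappa_2)$. Let $\xi$ be uniform on $\{0,2^{1/p}\}$. Then

$$E(w_\pm)^p=1-\delta+\big\langle(1+\delta^{1/p}\xi)^p\big\rangle\to2\quad\text{as }\delta\to0.$$

So $g(w_\pm)\to2^{2/p}-2<0$. For any $\Gamma$ with zero diagonal, the two numbers $w_\pm^\top\Gamma w_\pm$ sum to zero. Condition 2 therefore fails for small $\delta$.

**(c)** The case $p\le2$ follows from (a). Let $\delta=1/10$, so that $\kappa_1=\kappa_2=\kappa=\delta^{1/p}$ and $Z=\{e_1/\kappa,e_2/\kappa\}$.

We have $E(1,1)^p=\delta\,(2+(2^p-2)\delta)$. With $y=2^{p/2}$, the inequality $g(1,1)<0$ becomes $y^2-10y+18<0$. This holds for $3\le p\le5$. It gives mixing for $3\le p<4$, and $\lambda_*>0$ at $p=4$.

Restricting to the event that the first source is on, and applying Jensen's inequality, gives $E(1,t)\ge\kappa(1+\delta|t|)$. By symmetry, $\tau>0$.

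Take $\Gamma_{12}=-\kappa^2/2$. We must show that $E(w)^2>\kappa^2(w_1^2+w_2^2-w_1w_2)$ for mixed $w$. Let $a\ge b>0$ be the absolute values of its entries.

* If the signs agree, then $E(w)^2>\kappa^2a^2\ge\kappa^2(a^2+b^2-ab)$.
* If they differ, the response equals $a+b$ with probability $\delta(1-\delta)$, and equals $a$ with probability at least $\delta^2$. Jensen's inequality gives $E(w)\ge\kappa(a+0.9b)$, and $(a+0.9b)^2>a^2+b^2+ab$.

So conditions 1 and 2 hold strictly for all $p\ge4$.

It remains to show that $\lambda_*<\infty$ at $p=4$. Since $\tau>0$, the bound $E(\alpha\zeta+u)\ge\alpha+\tau|u|$ gives $g\ge0$, and hence $f\ge0$, on a neighbourhood of $Z$. Outside it, $\tilde f\ge c$ for some $c>0$. A family inside the neighbourhood satisfies (2) for every $\theta\ge0$. Any other family has $\sum_if(v_i)\ge c+2\operatorname{tr}(\Gamma Y)$ by (14), and so satisfies (2) with $\theta=\|\Gamma\|_F^2/c$. ∎

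## C Theory for Multidimensional Sources

**Lemma C.1.** *Let $C:\mathbb R^q\to\mathbb R$ be continuous, positively homogeneous of degree two, and positive away from $0$. Let $B\succ0$. Over finite codes, the loss $\sum_nC(v_n)+\operatorname{tr}(BQ^{-1})$ has a minimiser with at most $q(q+1)/2$ neurons. All minimisers share one matrix $Q=D$. Moreover, $C(v)\ge v^\top D^{-1}BD^{-1}v$ for all $v$, with equality at every neuron of a minimiser.*

*Proof.* A code with more than $q(q+1)/2$ nonzero neurons has a nontrivial relation $\sum_nt_nv_nv_n^\top=0$. Taking traces shows that the $t_n$ have both signs. Scaling $v_n$ by $\sqrt{1+\epsilon t_n}$ preserves $Q$ and changes the loss linearly in $\epsilon$. Move $\epsilon$ in a direction that does not increase the loss until a neuron vanishes. Repeating this bounds the number of neurons, and compactness then gives a minimiser.

Let $D$ be its matrix $Q$, and put $M=D^{-1}BD^{-1}$. Adding a neuron $\sqrt t\,v$ changes the loss by $t(C(v)-v^\top Mv)+O(t^2)$, so $C(v)\ge v^\top Mv$. An existing neuron can be scaled both up and down, which gives equality there. By (8), the loss of any code is

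$$2\operatorname{tr}(BD^{-1})+\sum_n\big(C(v_n)-v_n^\top Mv_n\big)+\|Q^{-1/2}(Q-D)M^{1/2}\|_F^2.$$

Hence every minimiser has $Q=D$ and equality at all its neurons. ∎

**Proof of Theorem 3.1.** On modular codes, (1) is the sum of the losses (4). By Lemma C.1, there is a best modular code with at most $T$ neurons and $Q=D$. Put

$$g(w)=E(w)^2-w^\top Hw=h(w)^2-w^\top Fw.$$

The lemma shows that $g\ge0$ on pure vectors, with equality at the neurons of this code. By (8) with $B=\lambda G$ and $M=D^{-1}BD^{-1}$, every code satisfies

$$L(W)=2\lambda\operatorname{tr}(GD^{-1})+\sum_ng(w_n)+\|Q^{-1/2}(Q-D)M^{1/2}\|_F^2.$$

The first term is the best modular loss. If $g\ge0$, it is the global minimum, and it is attained exactly as stated. If $g(w)<0$ for some $w$, add the neuron $\sqrt t\,w$ to the modular code, which is possible because $d_z>T$. The loss changes by $tg(w)+O(t^2)$, which is negative for small $t$. ∎

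**Proof of Theorem 3.2.** Put $E_*(v)=\min\{E(v),E(-v)\}$. Inequality (6) says that $E(w)^2\ge\sum_jE_*(w_{(j)})^2$.

If $G$ is block diagonal, so is $H$. Lemma C.1, applied to $\pm v$, gives $v^\top H_{jj}v\le E_*(v)^2$. Thus (6) implies (5).

For the converse, fix $w$ and $\epsilon>0$, and take $G_{jj}=w_{(j)}w_{(j)}^\top+\epsilon I$. Comparing the minimiser of (4) with a fixed code having $Q=G_{jj}$ gives

$$\operatorname{tr}(G_{jj}^{-1}D_j)+\operatorname{tr}(G_{jj}D_j^{-1})\le2d_j+O(1/\lambda).$$

So $D_j\to G_{jj}$ as $\lambda\to\infty$. Choose $\lambda$ so large that each $S_j=D_j-w_{(j)}w_{(j)}^\top$ is positive definite, with trace at most $2\epsilon d_j$.

Choose $c$ with $E(v)\le c|v|$ for all $v$. Then $E$ is $c$-Lipschitz and $H_{jj}\preceq c^2I$. Fix $j$ with $w_{(j)}\ne0$, and let the neurons $v_n$ minimise (4). The equality statement of Lemma C.1 gives

$$w_{(j)}^\top H_{jj}w_{(j)}=\operatorname{tr}(H_{jj}D_j)-\operatorname{tr}(H_{jj}S_j)\ge\sum_nE(v_n)^2-2c^2\epsilon d_j.$$

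Write $v_n=t_nw_{(j)}+u_n$ with $u_n\perp w_{(j)}$. Then $\sum_nt_n^2\ge1$ and $\sum_n|u_n|^2\le\operatorname{tr}S_j$. Also $|t_n|E_*(w_{(j)})\le E(v_n)+c|u_n|$. Minkowski's inequality yields

$$E_*(w_{(j)})\le\Big(\sum_nE(v_n)^2\Big)^{1/2}+c\sqrt{2\epsilon d_j}.$$

Hence $w^\top Hw\ge\sum_jE_*(w_{(j)})^2-O(\sqrt\epsilon)$. By hypothesis and Theorem 3.1, $E(w)^2\ge w^\top Hw$. Letting $\epsilon\to0$ proves (6). ∎

**Proof of Corollary 3.3.** The loss (4) is invariant under the group. By uniqueness, $D_j$ commutes with the group, so its eigenspaces are invariant. Irreducibility makes $D_j$, and therefore $H_{jj}$, a multiple of the identity. By Lemma C.1, $E(v)^2\ge v^\top H_{jj}v$, with equality at some $v\ne0$. So $H_{jj}=\mu_jI$, and Theorem 3.1 applies. ∎

## D Theory for Linear Recurrent Networks

### D.1 Proof of Theorem 4.1

**Structure of the representation.** Let $s(t)=(\cos\omega_jt,\sin\omega_jt)_{j\le k}$. Then $s(t+\Delta)=Rs(t)$, where $R$ is a block-diagonal rotation. The network $z=s+\mathbf 1$, padded with silent neurons, has loss $2k\lambda_W+C_0$, with $C_0$ independent of $\lambda_W$. We restrict attention to networks that do at least as well, and take $\lambda_W>C_0$. Then $\|W_{\rm rec}\|_F^2<2k+1$.

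Each nonzero Fourier coefficient $c_\omega$ of $z$, with $\omega\ne0$, is an eigenvector of $W_{\rm rec}$ with eigenvalue $e^{i\omega\Delta}$. The readout requires $W_{\rm out}c_{\pm\omega_j}\ne0$. By Schur's inequality, the squared moduli of the eigenvalues sum to at most $\|W_{\rm rec}\|_F^2$. So the numbers $e^{\pm i\omega_j\Delta}$ are simple eigenvalues, and no others have modulus one.

Any further coefficient $c_\omega$ would be parallel to some $c_{\pm\omega_j}$, and would appear in the output. Hence there is none, and $z$ equals $Ws$ plus a constant, with $W$ of rank $2k$.

Let $P$ be the projection onto the cosine coordinates. With optimal biases and weights of least norm, the loss is $\sum_ng(w_n)+\Theta(Q)$, where

$$g(w)=h(w)^2-|w|^2,\qquad\Theta(Q)=\tfrac32\operatorname{tr}Q+\lambda_W\Phi(Q)+\lambda_R\operatorname{tr}(PQ^{-1}),\qquad\Phi(Q)=\operatorname{tr}(R^\top QRQ^{-1}).$$

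The function $g$ vanishes on pure vectors, and (7) says that $g\ge0$.

**Compactness.** The matrix $V=Q^{-1/2}R^\top QRQ^{-1/2}$ has determinant one and trace $\Phi(Q)$. So $\Phi\ge2k$, with equality exactly when $Q$ commutes with $R$. Such a $Q$ is block diagonal, because the blocks of $R$ have disjoint spectra.

Our restriction on the loss gives

$$\operatorname{tr}Q\le2C_0,\qquad\operatorname{tr}(PQ^{-1})\le C_0/\lambda_R,\qquad\Phi(Q)\le2k+C_0/\lambda_W.$$

The last bound implies $RQ^{-1}R^\top\preceq(2k+1)Q^{-1}$, so $\operatorname{tr}((P+R^\top PR)Q^{-1})$ is bounded. Since $\sin\omega_j\Delta\ne0$, we have $P+R^\top PR\succ0$. Thus $Q$ lies in a compact set of positive definite matrices that does not depend on $\lambda_W$. In particular, optima exist. As $\lambda_W\to\infty$, the matrices $Q$ uniformly approach the subset $\mathcal K$ on which $\Phi=2k$.

**Removing off-diagonal blocks.** Let $Q^\circ$ be the block-diagonal part of $Q$. We claim that $\Theta(Q^\circ)\le\Theta(Q)$ when $\lambda_W$ is large.

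Expanding $\Phi-2k=\operatorname{tr}V-2k-\log\det V$ about $Q_0\in\mathcal K$ gives

$$\Phi(Q_0+tY)=2k+\tfrac{t^2}2\big\|Q_0^{-1/2}(R^\top YR-Y)Q_0^{-1/2}\big\|_F^2+O(t^3).$$

If $Y\ne0$ is symmetric with zero diagonal blocks, it does not commute with $R$, so the quadratic term is positive. By compactness, $\Phi$ is convex in these directions throughout a neighbourhood of $\mathcal K$. For large $\lambda_W$, this neighbourhood contains the segment from $Q^\circ$ to $Q$.

The gradient of $\Phi$ at $Q^\circ$ is block diagonal, so the initial derivative along this segment is zero. Hence $\Phi(Q)\ge\Phi(Q^\circ)$. Finally, $\operatorname{tr}Q=\operatorname{tr}Q^\circ$ and $(Q^{-1})_{jj}\succeq(Q_{jj})^{-1}$, which proves the claim.

**Conclusion.** Every block-diagonal $Q\succ0$ is realised by a modular code with $2k$ neurons and loss $\Theta(Q)$. If $g\ge0$, replacing an optimum by such a code for $Q^\circ$ does not increase the loss. It decreases the loss if any neuron has $g>0$. This proves both sufficiency statements.

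Conversely, suppose that some optimum is modular. Its matrix $Q$ minimises $\Theta$ among block-diagonal matrices. The gradient of $\Theta$ there is block diagonal, and is therefore zero. Realise $Q$ with $2k$ pure neurons and add the neuron $\sqrt t\,w$. The loss changes by $tg(w)+O(t^2)$, so $g(w)\ge0$. ∎

### D.2 Proof of Corollary 4.2

**Integer ratios.** Rescale time so that the frequencies are $1$ and an integer $\ell\ge2$. The inequality $1-\cos\ell t\le\ell^2(1-\cos t)$ gives $\cos t-\ell^{-2}\cos\ell t\le1-\ell^{-2}$. This violates (7).

**All other ratios.** We show that (7) is strict when both amplitudes are nonzero. By scaling and changing phases, assume $(a_1,a_2)=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$. On the open box

$$\mathcal B=\{(\alpha,\beta):|\alpha|<\theta,\ |\beta|<\pi/2-\theta\}$$

we have $a_1\cos\alpha+a_2\cos\beta>\cos^2\theta+\sin^2\theta=1$. It therefore suffices to show that the curve $(\omega_1t+\phi_1,\omega_2t+\phi_2)$ meets $\mathcal B$ modulo $2\pi$.

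For an irrational ratio the curve is dense in the torus, so it meets $\mathcal B$. Otherwise, relabel and rescale so that the frequencies are coprime integers $2\le n_1<n_2$. By coprimality, the curve is exactly the set

$$\{(\alpha,\beta):\ n_2\alpha-n_1\beta\equiv n_2\phi_1-n_1\phi_2\pmod{2\pi}\}.$$

On $\mathcal B$, the quantity $n_2\alpha-n_1\beta$ fills an open interval of length

$$2n_2\theta+n_1(\pi-2\theta)>n_1\pi\ge2\pi.$$

It thus takes every value modulo $2\pi$, so the curve meets $\mathcal B$. Theorem 4.1 completes the proof. ∎
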